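\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\blacksquare$\medskip}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Minimizing a stochastic convex function subject to submodular constraints: existence and form of the solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacobovic and Kella minimized the expected integral of a nondecreasing process up to a random time $\tau$, subject to $\tau\in[0,T]$ and $E\tau=\alpha$. We add a constraint $E\tau1_A\le\rho(A)$ for every event $A$, where $\rho$ is an arbitrary submodular set function. The underlying measure may be $\sigma$-finite, and no continuity, compactness, strict convexity or constraint qualification is assumed. We compute the optimal value, show that a random Lagrange multiplier always exists, give a necessary and sufficient condition for the minimum to be attained, and construct one function which is optimal whenever any function is. With a single constraint, this settles the cases left undecided by their theorem. The results are applied to convex order constraints, to conditional budgets along a filtration and to nonconvex costs.
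\end{abstract}

\noindent{\bf Keywords:} Stochastic constrained minimization. Submodular set function. Attainment. Convex order. Conditional budgets.

\medskip
\noindent{\bf AMS Subject Classification (MSC2020):} 90C15, 90C25, 28A12.

\section{Introduction}
This work starts from the problem of minimizing $E\int_0^\tau\xi(s)ds$ over random variables $\tau\in[0,T]$ with $E\tau=\alpha$, where $\xi$ is a nondecreasing right continuous process. Let $\tau_\lambda$ be the time at which $\xi$ reaches level $\lambda$, truncated at $T$. Jacobovic and Kella \cite[Theorem~1]{JK} showed, also for $\sigma$-finite measures, that $\tau_\lambda$ is optimal if $E\tau_\lambda=\alpha$, and that a convex combination of $\tau_\lambda$ and $\tau_{\lambda+}$ is optimal if $E\tau_\lambda<\alpha\le E\tau_{\lambda+}<\infty$. Their theorem has one expectation constraint and makes no assertion about solutions when there is no such $\lambda$. We remove both restrictions. We allow a constraint $E\tau1_A\le\rho(A)$ on every event, with $\rho$ submodular, and we determine exactly when the minimum is attained.

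The main difficulty is that, without compactness, nearly optimal $\tau$'s may concentrate on smaller and smaller sets. We show that the sensitivity of the optimal value to a subsidy on a set $B$ is again a submodular function $\rho^*(B)$. A solution exists if and only if $\rho^*$ is continuous from below at the whole space. In general, the size of the discontinuity is the least amount of mass that a minimizing sequence can lose.

There are two lines of related work. The first has finitely many integral constraints. For allocation problems see \cite{AP,Artstein}, and for attainment under one budget constraint see \cite{JXZ,LLZ}. Csisz\'ar and Mat\'u\v{s} \cite{CM} characterize minimizers and generalized minimizers without a constraint qualification, for strictly convex integrands and finitely many moment constraints (which need not be submodular). The second line has submodular constraints. On a finite set, where attainment is automatic, the problem was solved in \cite{Edmonds,Fujishige,Groenevelt}; see also \cite{Bach}. Huber and Strassen \cite{HS} minimize divergences between two weakly compact sets of measures defined by capacities, and Chan \cite{Chan} studies divergence minimization for closed bipartite relations. Both optimize over measures rather than densities. For linear costs, Lov\'asz \cite[Theorem~5.5, Corollary~7.2]{Lovasz} obtains a finitely additive optimizer, which is countably additive if $\rho$ is continuous from above. Recent developments assume that $\rho$ is continuous \cite{YZZ} or dominated by a finite measure \cite{BIS}. Such continuity excludes even the problem of \cite{JK} with $T=\infty$ on an atomless space. Parts (i) and (ii) of our theorem extend the finite theory without it. We know of no earlier version of the attainment criterion and the construction in parts (iii)--(v).

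Section~\ref{sec:main} contains the general results and shows why submodularity is needed. Section~\ref{sec:single} returns to the problem of \cite{JK}. Section~\ref{sec:cx} treats a convex order constraint, under which the constant level becomes a moving boundary. Section~\ref{sec:cond} treats bounds on conditional expectations. Section~\ref{sec:nonconvex} drops the monotonicity of $\xi$ when mixed strategies are allowed.

\section{The main results}\label{sec:main}
Throughout, $(X,\cX,\mu)$ is $\sigma$-finite, $\mu u=\int u\,d\mu$ and $\mu(u;A)=\int_Au\,d\mu$. All sets and functions on $X$ are measurable, and relations between functions hold $\mu$-a.s. We use $\wedge,\vee$ for minimum and maximum, and set $0\cdot\infty=0$ and $\inf\emptyset=\infty$. Fix a function $w$ with $0<w<\infty$ and $\mu w<\infty$.

A \emph{budget function} is a map $\rho:\cX\to[0,\infty]$ with $\rho(\emptyset)=0$ which is submodular:
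\[
\rho(A\cup B)+\rho(A\cap B)\le\rho(A)+\rho(B),\qquad A,B\in\cX .
\]
It need not be monotone or continuous. Given such a $\rho$, a function $T:X\to[0,\infty]$ and $\alpha\in[0,\infty)$, let
\[
\cP=\{\tau\,|\ 0\le\tau\le T,\ \ \mu\tau\le\alpha,\ \ \mu(\tau;A)\le\rho(A)\ \ \forall A\in\cX\}.
\]
For $u:X\to[0,\infty]$ and $A\in\cX$ put
\[
r(u)=\sup\{\mu\tau\,|\,\tau\in\cP,\ \tau\le u\},\qquad
\bar\rho(A)=r(\infty1_A)=\sup_{\tau\in\cP}\mu(\tau;A).
\]
The set $\cP$ is closed under increasing limits, and $0\le\sigma\le\tau\in\cP$ implies $\sigma\in\cP$.

\begin{lemma}\label{lem:rank}
Let $u,u':X\to[0,\infty]$.
\begin{enumerate}
\item[(a)] $r(u)=\alpha\wedge\lim_{k\to\infty}\inf_{A}\{\rho(A)+\mu(u\wedge T\wedge kw;A^c)\}$.
\item[(b)] If $\sigma\in\cP$ and $\sigma\le u$, then there is $\tau\in\cP$ with $\sigma\le\tau\le u$ and $\mu\tau=r(u)$.
\item[(c)] If $u_k\uparrow u$ then $r(u_k)\uparrow r(u)$. Also, $r(u\vee u')+r(u\wedge u')\le r(u)+r(u')$.
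\end{enumerate}
\end{lemma}

For finite $X$ this is due to Edmonds \cite{Edmonds}. The device of combining near minimizers with summable errors, used in the next two proofs, is taken from \cite{HS}. The absence of a continuity assumption matters, because we will also apply the lemma to the function $\rho^*$ mentioned above.

\medskip
\begin{proof}
The first claim in (c) holds because $\tau\wedge u_k\uparrow\tau$ when $\tau\le u$. In (a) and (b) we may take $u\le T$. Suppose first that $\mu u<\infty$. Starting from $\sigma$, repeatedly pass to a larger element of $\cP$ below $u$ whose integral is, at step $n$, within $1/n$ of the largest possible. The limit $\tau$ is maximal among the elements of $\cP$ below $u$. Clearly
\begin{equation}\label{eq:weak}
\mu\tau\le r(u)\le\alpha\wedge\inf_A\{\rho(A)+\mu(u;A^c)\}.
\end{equation}
We show that equality holds, and may assume $\mu\tau<\alpha$.

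Let $v=u-\tau$ and take $c\in(0,1]$ with $\mu\tau+c\mu v\le\alpha$. The function $s(A)=\rho(A)-\mu(\tau;A)$ is nonnegative and submodular, hence subadditive. Put $F(A)=s(A)-c\mu(v;A)$ and $m=\inf F\in[-c\mu v,0]$. By submodularity,
\[
F(A\cup B)-m\le(F(A)-m)+(F(B)-m).
\]
Choose $A_n$ with $F(A_n)\le m+2^{-n}$ and let $C=\limsup A_n$. For $k_n$ growing fast enough, the sets $B_n=A_n\cup\dots\cup A_{k_n}$ satisfy $\mu(v;B_n\triangle C)\to0$ and $F(B_n)\le m+2^{1-n}$. For every $A$,
\[
m\le F(A\cup B_n)\le F(B_n)+s(A)-c\mu(v;A\setminus B_n).
\]
In the limit $c\mu(v;A\setminus C)\le s(A)$, so $\tau+cv1_{C^c}\in\cP$. By maximality $\mu(v;C^c)=0$, and thus $\mu(v;B_n^c)\to0$. It follows that
\[
\rho(B_n)+\mu(u;B_n^c)=\mu\tau+s(B_n)+\mu(v;B_n^c)\le\mu\tau+c\mu v+o(1).
\]
Letting $n\to\infty$ and then $c\downarrow0$ gives equality in \eqref{eq:weak}.

For general $u$, (a) now follows from $r(u\wedge kw)\uparrow r(u)$. For (b), extend $\sigma$ successively below $\sigma\vee(u\wedge kw)$, $k=1,2,\dots$, and take the limit. Finally, by (b) there are $\sigma\le\tau$ in $\cP$ which attain $r(u\wedge u')$ and $r(u\vee u')$, respectively. Integrating $\sigma+\tau\le\tau\wedge u+\tau\wedge u'$ completes (c).
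\end{proof}

Thus $\bar\rho$ is a nondecreasing budget function which ignores null sets and is continuous from below. Since $\bar\rho(A)\le\rho(A)\wedge\mu(T;A)\wedge\alpha$, the data $(\bar\rho,\infty,\alpha)$ define the same set $\cP$ as $(\rho,T,\alpha)$. Write
\[
H_u(A)=\bar\rho(A)+\mu(u;A^c).
\]
For $\tau\in\cP$ we have the identity
\begin{equation}\label{eq:gap}
H_u(A)-\mu(\tau\wedge u)=\left[\bar\rho(A)-\mu(\tau;A)\right]+\mu((\tau-u)^+;A)+\mu((u-\tau)^+;A^c),
\end{equation}
in which the three terms on the right are nonnegative. In particular $H_u\ge r(u)$.

\begin{lemma}\label{lem:sets}
For every $u:X\to[0,\infty]$, $r(u)=\min_AH_u(A)$. Up to null sets there is a largest minimizer $S(u)$, and $S(u)\subset S(u')$ if $u\le u'$.
\end{lemma}

\begin{proof}
For $u\le u'$, submodularity of $\bar\rho$ gives
\begin{equation}\label{eq:cross}
H_u(A\cap B)+H_{u'}(A\cup B)\le H_u(A)+H_{u'}(B).
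\end{equation}
If $u_k\uparrow u$ and $C_k\uparrow C$, then $H_{u_k}(C_k)\ge\bar\rho(C_k)+\mu(u_k;C^c)$, so
\begin{equation}\label{eq:lsc}
H_u(C)\le\liminf_kH_{u_k}(C_k).
\end{equation}
Take $u_k=u\wedge kw$. Equality in \eqref{eq:weak} for the data $(\bar\rho,\infty,\alpha)$, together with $\bar\rho(X)\le\alpha$, provides $A_k$ with $H_{u_k}(A_k)\le r(u_k)+2^{-k}$. By \eqref{eq:cross} and induction on $n$,
\[
H_{u_k}(A_k\cap\dots\cap A_n)\le r(u_k)+2^{-k}+\dots+2^{-n}.
\]
Hence $C_k=\bigcap_{n\ge k}A_n$ satisfies $H_{u_k}(C_k)\le r(u_k)+2^{1-k}$, by monotonicity of $\bar\rho$ and monotone convergence. By \eqref{eq:lsc}, $\bigcup_kC_k$ attains $r(u)$.

By \eqref{eq:cross} and \eqref{eq:lsc} the minimizers are closed under countable unions. So one of them maximizes $\mu(w;\cdot)$, and it is the largest. Finally, \eqref{eq:cross} shows that $S(u)\cup S(u')$ minimizes $H_{u'}$.
\end{proof}

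We now introduce the cost. Let $\nu\ll\mu$ be $\sigma$-finite, with a finite nonnegative density $Y$. Let $\xi(t)=\xi(x,t)\in[-\infty,\infty]$ be measurable in $x$, nondecreasing and right continuous in $t\ge0$, and $\mu$-a.s. finite on $(0,T)$. The problem is
\begin{align}\label{eq:P}
\min\ &J(\tau)=\nu\int_0^\tau\xi(s)ds\nonumber\\
\text{s.t.}\ &\tau\in[0,T],\quad\mu\tau=\alpha,\\
&\mu(\tau;A)\le\rho(A),\quad\forall A\in\cX.\nonumber
\end{align}
By Lemma~\ref{lem:rank}(b) it is feasible if and only if $r(T)=\alpha$. As in \cite{JK}, let
\[
\tau_\lambda=\inf\{t\ge0\,|\,Y\xi(t)\ge\lambda\}\wedge T,\qquad\tau_{\lambda+}=\lim_{\epsilon\downarrow0}\tau_{\lambda+\epsilon}.
\]
Then $\tau_\lambda$ is left continuous in $\lambda$ and increases from $0$ to $T$. We set $\tau_\lambda=\tau_{\lambda+}=0$ for $\lambda=-\infty$ and $\tau_\lambda=\tau_{\lambda+}=T$ for $\lambda=\infty$, and we allow the level to depend on $x$. For feasible $\tau$ define
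\[
G(\lambda)=r(\tau_\lambda),\qquad G_\tau(\lambda)=\mu(\tau\wedge\tau_\lambda),\qquad
\Delta(\tau)=\int_\R\left(G(\lambda)-G_\tau(\lambda)\right)d\lambda .
\]
Both $G$ and $G_\tau$ are nondecreasing and left continuous, and $G_\tau\le G$.

A \emph{solution} is a feasible $\tau$ with $\Delta(\tau)=0$, that is, with $G_\tau\equiv G$. A \emph{minimizing sequence} consists of feasible $\sigma_n$ with $\Delta(\sigma_n)\to0$. By part (i) below these terms have their usual meaning, unless every feasible $\tau$ has infinite cost, in which case they are more restrictive. A \emph{multiplier} is a function $\Lambda:X\to[-\infty,\infty]$ such that $\{\Lambda<\lambda\}$ minimizes $H_{\tau_\lambda}$ for every $\lambda\in\R$.

\begin{theorem}\label{th:main}
Let $\rho$ be a budget function. Assume that \eqref{eq:P} is feasible and that $\nu\int_0^\tau\xi(s)^-ds<\infty$ for every feasible $\tau$.
\begin{enumerate}
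\item[(i)] The infimum in \eqref{eq:P} is
\begin{equation}\label{eq:V}
V=\int_0^\infty(\alpha-G(\lambda))d\lambda-\int_{-\infty}^0G(\lambda)d\lambda\in(-\infty,\infty].
\end{equation}
More precisely, $J=V+\Delta$ on the feasible set, and $\inf\Delta=0$.

\item[(ii)] The function $\Lambda(x)=\inf\{\lambda\in\mathbb{Q}\,|\,x\in S(\tau_\lambda)\}$ is a multiplier. For any multiplier $\Lambda$, a feasible $\tau$ is a solution if and only if
\[
\tau_\Lambda\le\tau\le\tau_{\Lambda+}\quad\text{and}\quad\mu(\tau;\Lambda<\lambda)=\bar\rho(\Lambda<\lambda),\ \ \forall\lambda\in\R .
\]
Every minimizing sequence has a subsequence along which
$\tau_\Lambda\le\liminf\sigma_n\le\limsup\sigma_n\le\tau_{\Lambda+}$.

\item[(iii)] The limit
\begin{equation}\label{eq:rhostar}
\rho^*(B)=\lim_{\epsilon\downarrow0}\frac1\epsilon\int_\R\left(r(\tau_{\lambda+\epsilon1_B})-r(\tau_\lambda)\right)d\lambda
\end{equation}
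exists and is a budget function. Let
\[
\cP^*=\{\tau\ge0\,|\,\mu(\tau;B)\le\rho^*(B)\ \ \forall B\in\cX\}.
\]
A function $\tau\ge0$ is in $\cP^*$ if and only if some minimizing sequence satisfies $\sigma_n\ge\tau$ for all $n$. The solutions are the elements of $\cP^*$ with integral $\alpha$.

\item[(iv)] Problem \eqref{eq:P} has a solution if and only if the number
\[
\delta=\alpha-\inf\left\{\lim_k\rho^*(B_k)\,\Big|\,B_k\uparrow X\right\}
\]
is zero. This is the case if $\mu\tau_\lambda<\infty$ for all $\lambda\in\R$. In general there are sets $N_k\downarrow\emptyset$ such that $\liminf_n\mu(\sigma_n;N_k)\ge\delta$ for every $k$ and every minimizing sequence.

\item[(v)] Let $r^*,S^*$ be defined as $r,S$, with $\cP^*$ in place of $\cP$. For any multiplier $\Lambda$ put
\[
Q(x)=\inf\{q\in\mathbb{Q}\cap(0,\infty)\,|\,x\in S^*(\tau_\Lambda+qw)\},\qquad\tau^*=\tau_\Lambda+Qw .
\]
Then $\tau^*\in\cP^*$, $\tau^*\le\tau_{\Lambda+}$ and $\mu\tau^*=\alpha-\delta$. Hence $\tau^*$ solves \eqref{eq:P} whenever a solution exists. In every case $\tau^*$ is the a.s. limit of a minimizing sequence.
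\end{enumerate}
\end{theorem}

The integrability assumption only says that $J$ is well defined and differs from $-\infty$ on the feasible set. It follows from the condition $\nu\int_0^T\xi(s)^-ds<\infty$ of \cite{JK}. The functions $\Lambda$ and $Q$ play the roles of the constants $\lambda$ and $q$ there. Building a multiplier from nested minimizers follows \cite{HS,Fujishige}. For finite $X$, the last sentence of (iii) reflects the classical fact that the minimizers form a base polyhedron.

\medskip
\begin{proof}
(i) For finite $t\le T$, the set $\{s\in(0,t)\,|\,Y\xi(s)<\lambda\}$ has length $t\wedge\tau_\lambda$. By Tonelli's theorem, every feasible $\tau$ therefore satisfies
\begin{equation}\label{eq:layer}
\nu\int_0^\tau\xi(s)^+ds=\int_0^\infty(\alpha-G_\tau)d\lambda,\qquad
\nu\int_0^\tau\xi(s)^-ds=\int_{-\infty}^0G_\tau\,d\lambda .
\end{equation}
We use the following \emph{greedy construction}. Fix $n$ and let $\lambda_i=-n+i/n$ for $i\ge0$. Lemma~\ref{lem:rank}(b) gives $\sigma^0\le\sigma^1\le\cdots$ in $\cP$ with $\sigma^i\le\tau_{\lambda_i}$ and $\mu\sigma^i=G(\lambda_i)$. Their limit $\sigma_n$ is feasible, since $G(\lambda_i)\uparrow r(T)=\alpha$. Moreover $G_{\sigma_n}(\lambda_i)=G(\lambda_i)$ for all $i$, so by monotonicity
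\begin{equation}\label{eq:greedy}
\int_{-n}^\infty(G-G_{\sigma_n})d\lambda\le\frac1n\sum_i\left(G(\lambda_{i+1})-G(\lambda_i)\right)\le\frac\alpha n .
\end{equation}
Suppose that $\int_{-\infty}^0G=\infty$. By \eqref{eq:greedy} there are $n_k$ with $\int_{-\infty}^0G_{\sigma_{n_k}}\ge2^k$. The function $\sigma=\sum_{k\ge1}2^{-k}\sigma_{n_k}$ is feasible, and $G_\sigma\ge\sum_k2^{-k}G_{\sigma_{n_k}}$ by concavity. Then $\int_{-\infty}^0G_\sigma=\infty$, contrary to \eqref{eq:layer} and our assumption. Since $G_\tau\le G$, the integrability assumption is in fact equivalent to
\begin{equation}\label{eq:int}
\int_{-\infty}^0G(\lambda)d\lambda<\infty .
\end{equation}
Now \eqref{eq:layer} gives $J=V+\Delta$, and \eqref{eq:greedy} with \eqref{eq:int} gives $\Delta(\sigma_n)\to0$.

\medskip
(ii) Let $S_q$, $q\in\mathbb{Q}$, be any a.s. nondecreasing family of minimizers of $H_{\tau_q}$, for instance $S(\tau_q)$. Let $\Lambda(x)=\inf\{q\,|\,x\in S_q\}$. As $q\uparrow\lambda$ strictly, $S_q\uparrow\{\Lambda<\lambda\}$ and $\tau_q\uparrow\tau_\lambda$. Hence $\Lambda$ is a multiplier by \eqref{eq:lsc}.

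For any multiplier and any feasible $\tau$, \eqref{eq:gap} reads
\begin{align}\label{eq:three}
G(\lambda)-G_\tau(\lambda)={}&\left[\bar\rho(\Lambda<\lambda)-\mu(\tau;\Lambda<\lambda)\right]\nonumber\\
&+\mu((\tau-\tau_\lambda)^+;\Lambda<\lambda)+\mu((\tau_\lambda-\tau)^+;\Lambda\ge\lambda).
\end{align}
The second term vanishes for all $\lambda$ if and only if $\tau\le\tau_{\Lambda+}$. The third does so if and only if $\tau\ge\tau_\Lambda$. This proves the characterization.

For $h>0$ we have $\Delta(\tau)\ge h(G(\lambda-h)-G_\tau(\lambda))$. As $G$ is left continuous, every minimizing sequence satisfies
\begin{equation}\label{eq:conv}
G_{\sigma_n}(\lambda)\to G(\lambda),\qquad\forall\lambda\in\R .
\end{equation}
So along a subsequence the last two integrands in \eqref{eq:three} tend to zero a.s. for all rational $\lambda$. This gives the last claim.

\medskip
(iii) Denote the expression under the limit in \eqref{eq:rhostar} by $\rho_\epsilon(B)$. It lies in $[0,\alpha]$, because $G(\lambda)\le r(\tau_{\lambda+\epsilon1_B})\le G(\lambda+\epsilon)$. The map $B\mapsto\tau_{\lambda+\epsilon1_B}$ takes unions and intersections to maxima and minima. So $\rho_\epsilon$ is a budget function by Lemma~\ref{lem:rank}(c).

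Replacing $Y\xi$ by $Y\xi-\epsilon1_B$ replaces $\tau_\lambda$ by $\tau_{\lambda+\epsilon1_B}$ and preserves \eqref{eq:int}. For feasible $\tau$, the function $\lambda\mapsto\mu(\tau\wedge\tau_\lambda;B)$ increases from $0$ to $\mu(\tau;B)$, whence
\[
\int_\R\left(\mu(\tau\wedge\tau_{\lambda+\epsilon1_B})-G_\tau(\lambda)\right)d\lambda=\epsilon\mu(\tau;B).
\]
Thus $\Delta(\tau)$ is replaced by $\Delta(\tau)+\epsilon\rho_\epsilon(B)-\epsilon\mu(\tau;B)$. By (i) this has infimum zero, that is,
\[
\rho_\epsilon(B)=\sup\{\mu(\tau;B)-\Delta(\tau)/\epsilon\,|\,\tau\text{ feasible}\}.
\]
Hence $\rho_\epsilon$ decreases, as $\epsilon\downarrow0$, to a budget function $\rho^*\le\bar\rho$. Furthermore,
\begin{equation}\label{eq:rep}
\rho^*(B)=\max\left\{\limsup_n\mu(\sigma_n;B)\,\Big|\,(\sigma_n)\text{ a minimizing sequence}\right\}.
\end{equation}
Indeed, each such upper limit is at most $\rho_\epsilon(B)$ for every $\epsilon$. Conversely, choose feasible $\sigma_n$ with $\mu(\sigma_n;B)-n\Delta(\sigma_n)\ge\rho^*(B)-1/n$. Then $\Delta(\sigma_n)\le(\alpha+1)/n$ and $\mu(\sigma_n;B)\to\rho^*(B)$.

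By \eqref{eq:rep}, $\rho^*$ is nondecreasing, ignores null sets and has $\rho^*(X)=\alpha$. Also, $\cP^*$ contains every $\tau\ge0$ lying below a minimizing sequence, and in particular every solution.

Now let $\tau\in\cP^*\subset\cP$. We claim that
\begin{equation}\label{eq:key}
\mu((\tau-\tau_\lambda)^+;A)\le H_{\tau_\lambda}(A)-G(\lambda),\qquad\forall A\in\cX,\ \lambda\in\R .
\end{equation}
Take $B=A\cap\{\tau>\tau_\lambda\}$ and a minimizing sequence with $\mu(\sigma_n;B)\to\rho^*(B)$. The left side of \eqref{eq:key} is at most $\lim_n\mu(\sigma_n-\tau_\lambda;B)$. By \eqref{eq:gap},
\[
\mu(\sigma_n-\tau_\lambda;B)\le\mu((\sigma_n-\tau_\lambda)^+;A)\le H_{\tau_\lambda}(A)-G_{\sigma_n}(\lambda),
\]
so \eqref{eq:key} follows from \eqref{eq:conv}. If $\mu\tau=\alpha$, then \eqref{eq:key} with $A=X$ says that $G_\tau\ge G$, so $\tau$ is a solution.

It remains to find a minimizing sequence above a given $\tau\in\cP^*$. Suppose that $\sigma\in\cP$, $\sigma\le\tau_\lambda$ and $\mu\sigma=G(\lambda)$. Let $S=S(\tau_\lambda)$ and $s(A)=\bar\rho(A)-\mu(\sigma;A)$. By \eqref{eq:gap}, $s(S)=0$ and $\sigma=\tau_\lambda$ off $S$. Applying \eqref{eq:key} to $A\cup S$ and using subadditivity of $s$, we get
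\[
\mu((\tau-\tau_\lambda)^+;A)\le H_{\tau_\lambda}(A\cup S)-\mu\sigma=s(A\cup S)\le s(A).
\]
Hence $\sigma+(\tau-\tau_\lambda)^+\in\cP$. In the greedy construction we may therefore obtain $\sigma^0$ by extending $\tau\wedge\tau_{\lambda_0}$, and $\sigma^{i+1}$ by extending
\[
\left(\sigma^i+(\tau-\tau_{\lambda_i})^+\right)\wedge\tau_{\lambda_{i+1}} .
\]
By induction $\sigma^i\ge\tau\wedge\tau_{\lambda_i}$ for all $i$, so $\sigma_n\ge\tau$.

\medskip
(iv) Apply Lemma~\ref{lem:rank} to the data $(\rho^*,\infty,\alpha)$ with $u=\infty$. It shows that $\beta=\sup\{\mu\tau\,|\,\tau\in\cP^*\}$ is attained and that
\[
\beta=\sup_k\inf_B\{\rho^*(B)+k\mu(w;B^c)\}.
\]
By (iii), a solution exists if and only if $\beta=\alpha$. We show that $\beta=\alpha-\delta$.

If $B_k\uparrow X$ and $\tau\in\cP^*$, then $\lim\rho^*(B_k)\ge\lim\mu(\tau;B_k)=\mu\tau$. So $\beta\le\alpha-\delta$. Conversely, choose $D_k$ with $\rho^*(D_k)+2^k\mu(w;D_k^c)\le\beta+1/k$. By the Borel--Cantelli lemma, the sets $B_k=\bigcap_{j\ge k}D_j$ increase to $X$ after a null set is adjoined. They satisfy $\rho^*(B_k)\le\beta$, so $\beta=\alpha-\delta$.

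By \eqref{eq:rep}, the sets $N_k=B_k^c$ have the stated property. Since $\sigma_n\le\tau_\lambda+(\sigma_n-\tau_\lambda)^+$, this property and \eqref{eq:conv} give
\[
\delta\le\mu(\tau_\lambda;N_k)+\alpha-G(\lambda).
\]
If all $\tau_\lambda$ are integrable, letting $k\to\infty$ and then $\lambda\to\infty$ gives $\delta=0$.

\medskip
(v) The last claim of (ii), Fatou's lemma and \eqref{eq:rep} show that $\tau_\Lambda\in\cP^*$. The same claim and (iii) show that every element of $\cP^*$ is at most $\tau_{\Lambda+}$.

Consider \eqref{eq:P} with the data $(\rho^*,\infty,\beta)$, with $\nu=\mu$ and with the process $(t-\tau_\Lambda)^+/w$. This problem is feasible, its cost is nonnegative, and its set $\cP$ is $\cP^*$. Its passage time to level $q$ is $0$ for $q\le0$ and $\tau_\Lambda+qw$ for $q>0$. These are integrable, so by (iv) it has a solution $\tau'$. The multiplier given by (ii) has positive part $Q$. Hence $\tau'=\tau_\Lambda+Qw$ on $\{Q>0\}$ and $\tau'\le\tau_\Lambda$ on $\{Q=0\}$. For $q>0$,
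\[
\mu(\tau'\wedge(\tau_\Lambda+qw))=r^*(\tau_\Lambda+qw)\ge\mu\tau_\Lambda ,
\]
and letting $q\downarrow0$ gives $\tau'\ge\tau_\Lambda$. Thus $\tau^*=\tau'\in\cP^*$ and $\mu\tau^*=\beta$.

Finally, take a minimizing sequence $\sigma_n\ge\tau^*$ and put $v_n=(\sigma_n-\tau^*)\wedge w$. Along a subsequence, $v_n/w$ converges weakly in $L^2(w\,d\mu)$ to some $v/w\ge0$. By \eqref{eq:rep}, $\tau^*+v\in\cP^*$, and since $\mu\tau^*=\beta$ this forces $v=0$. So $\mu v_n\to0$ along that subsequence, and $\sigma_n\to\tau^*$ a.s. along a further one.
\end{proof}

When $Y\xi$ is strictly increasing we have $\tau_\Lambda=\tau_{\Lambda+}=\tau^*$, and there is no need to compute $\rho^*$. In this case $\delta=\alpha-\mu\tau_\Lambda$. A solution exists if and only if $\mu\tau_\Lambda=\alpha$, and then $\tau_\Lambda$ is the only one.

Next we vary $\alpha$. For one constraint and a deterministic utility, a critical budget of the following kind appears in \cite{JXZ}.

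\begin{proposition}\label{prop:alpha}
Suppose that the assumptions of Theorem~\ref{th:main} hold for some $\alpha>0$. Then they hold for every $\alpha$ for which \eqref{eq:P} is feasible. There is $\alpha^*\in[0,\infty]$ such that, for these $\alpha$, a solution exists if and only if $\alpha\le\alpha^*$.
\end{proposition}

\begin{proof}
Indicate the dependence on $\alpha$ by a superscript, and let $0<a<\alpha$ with $\alpha$ feasible. By scaling, $G^a=G^\alpha\wedge a$, so \eqref{eq:int} holds for $a$ if and only if it holds for $\alpha$. The number $\ell=\sup\{\lambda\,|\,G^\alpha(\lambda)<a\}$ is finite, and $G^\alpha(\ell)\le a\le G^\alpha(\lambda)$ for $\lambda>\ell$.

If $\tau$ is a solution for $\alpha$, then some convex combination $\sigma$ of $\tau\wedge\tau_\ell$ and $\tau\wedge\tau_{\ell+}$ has integral $a$. It satisfies $G_\sigma=G^\alpha\wedge a$, so it is a solution for $a$. Hence the solvable values form an interval containing $0$.

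Conversely, let $\sigma$ be a solution for $a$. Then $G_\sigma=G^\alpha$ on $(-\infty,\ell]$ and $\sigma\le\tau_{\ell+}$. Run the greedy construction for $\alpha$, starting from $\sigma$, along the levels $\ell+i/n$, $i\ge1$. It gives $\sigma_n\ge\sigma$ with $\Delta^\alpha(\sigma_n)\le\alpha/n$. By parts (iii) and (iv) of the theorem, $\delta^\alpha\le\alpha-a$. So if every $a<\alpha$ is solvable, then $\delta^\alpha=0$ and $\alpha$ is solvable.
\end{proof}

\begin{remark}\label{rem:cont}{\rm
For fixed feasible constraints, a solution exists for every cost allowed by Theorem~\ref{th:main} if and only if $\bar\rho(N_k)\to0$ whenever $N_k\downarrow\emptyset$. Sufficiency follows from (iv). For necessity take $\nu=\mu$ and $\xi(t)=-\sum_k2^{-k}1_{N_k}$. Each $T1_{N_k}$ is then some $\tau_\lambda$, so a solution $\tau$ gives $\bar\rho(N_k)=\mu(\tau;N_k)\to0$. Thus continuity assumptions such as those in \cite{Lovasz,YZZ} confine attention to constraints under which attainment never fails.}
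\end{remark}

\begin{remark}{\rm
Formula \eqref{eq:V} holds for no larger class of closed convex constraints. The argument is classical; see \cite{HS,Schmeidler}. Let $\mathcal{C}\ne\emptyset$ be a closed convex subset of $L^1(\mu)$ consisting of nonnegative functions with integral $\alpha$. Put $\rho(A)=\sup_{\mathcal C}\mu(\tau;A)$, $\nu=\mu$ and $T=\infty$. Suppose that \eqref{eq:V}, with $G=\sup_{\mathcal C}G_\tau$, equals $\inf_{\mathcal C}J$ whenever $\xi(t)\equiv-f$ for a bounded $f\ge0$. This means that
\[
\sup_{\tau\in\mathcal C}\mu(f\tau)=\int_0^\infty\rho(f>s)ds .
\]
Taking $f=1_A+1_B$ shows that $\rho$ is submodular. Any $\sigma$ which is feasible for $\rho$ satisfies $\mu(f\sigma)\le\sup_{\mathcal C}\mu(f\tau)$ for these $f$, and by adding constants for all bounded $f$. By the Hahn--Banach theorem $\sigma\in\mathcal C$. So $\mathcal C$ is the feasible set of \eqref{eq:P}.}
\end{remark}

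\begin{remark}{\rm
By (iii) and (iv), if for every $\epsilon>0$ some minimizing sequence stays above a fixed nonnegative function with integral at least $\alpha-\epsilon$, then a solution exists. This is false with as few as two general linear constraints. On $\mathbb{Z}\setminus\{0\}$, minimize $\sum_{n<0}\tau(n)/|n|$ subject to
\[
\tau\ge0,\qquad\sum_n\tau(n)=1,\qquad\sum_{n>0}\tau(n)/n=\sum_{n<0}\tau(n).
\]
For each $k\ge1$, put mass $k/(k+1)$ at $k$ and the rest at $-m$. This is feasible and its cost tends to zero as $m\to\infty$. Yet no feasible $\tau$ has cost zero.}
\end{remark}

\section{A single expectation constraint}\label{sec:single}
Taking $\rho(A)=\infty$ for all $A\ne\emptyset$ gives the problem of \cite{JK}. Compare also the attainment results of \cite{CM,JXZ,LLZ}.

\begin{corollary}\label{cor:single}
For this $\rho$, assume the conditions of Theorem~\ref{th:main} and let $0<\alpha<\mu T$. Then $\lambda_0=\inf\{\lambda\,|\,\mu\tau_\lambda\ge\alpha\}$ is finite and $\delta=(\alpha-\mu\tau_{\lambda_0+})^+$. The solutions are the functions $\tau\in[\tau_{\lambda_0},\tau_{\lambda_0+}]$ with $\mu\tau=\alpha$. They exist if and only if $\alpha\le\mu\tau_{\lambda_0+}\le\infty$, and then $(\tau_{\lambda_0}+qw)\wedge\tau_{\lambda_0+}$ is a solution for some constant $q\in[0,\infty]$.
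\end{corollary}

\begin{proof}
Here $G(\lambda)=\alpha\wedge\mu\tau_\lambda$. So $\lambda_0$ is finite, by \eqref{eq:int} and $\alpha<\mu T$. Left continuity gives $\mu\tau_{\lambda_0}\le\alpha$. Hence the constant $\lambda_0$ is a multiplier, and (ii) describes the solutions. If $\mu\tau_{\lambda_0+}\ge\alpha$, the intermediate value theorem provides $q$. Otherwise Lemma~\ref{lem:rank}(b) gives feasible $\sigma_n\in[\tau_{\lambda_0+},\tau_{\lambda_0+1/n}]$, and $\Delta(\sigma_n)\le\alpha/n$. Then $\tau_{\lambda_0+}$ is the largest element of $\cP^*$, which yields $\delta$.
\end{proof}

This contains every optimality assertion of \cite[Theorem~1]{JK} and solves the case $\mu\tau_{\lambda_0}<\alpha<\mu\tau_{\lambda_0+}=\infty$ left open there. The alternative that $\mu\tau_\lambda=\infty$ for all $\lambda$ cannot occur. The unsolvable case does occur. For $\xi(x,t)=x$ on $(0,1)$, with $\nu=\mu$ Lebesgue measure and $T=\infty$, we have $\tau_{0+}=0$ while $\mu\tau_\lambda=\infty$ for all $\lambda>0$. This case should be added to the alternatives listed in \cite{JK}.

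With more constraints, existence can no longer be read from the bounds $\tau_\Lambda$ and $\tau_{\Lambda+}$. Take counting measure on $\{1,2,\dots\}$, $T=\infty$, $\alpha=2$, $\xi(n,t)=1/n$ and $\rho(A)=1+\sum_{n\in A}2^{-n}$ for $A\ne\emptyset$. Given $\mu\tau=2$, the constraints amount to $\tau(n)\ge2^{-n}$. The function $\Lambda(n)=1/n$ is a multiplier, with $\tau_\Lambda=0$ and $\tau_{\Lambda+}=\infty$. However, \eqref{eq:rep} gives $\rho^*(B)=1_{\{B\text{ infinite}\}}+\sum_{n\in B}2^{-n}$, so $\delta=1$.

\section{A convex order constraint}\label{sec:cx}
In this section and the next, $\nu=\mu=P$ is a probability measure and $w=1$. Let $Z\ge0$ have mean $\alpha$. We require that $\tau\in[0,T]$ be below $Z$ in the convex order, that is, $E\tau=\alpha$ and $E(\tau-c)^+\le E(Z-c)^+$ for all $c\ge0$. Since $E(\tau-c)^+=\max_AE(\tau-c;A)$, this is \eqref{eq:P} with
\[
\rho(A)=\inf_{c\ge0}\{cP(A)+E(Z-c)^+\}.
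\]
This is a concave function of $P(A)$ which tends to zero with $P(A)$, hence a budget function. Let $c(\lambda)$ be the largest minimizer over $[0,\infty]$ of the continuous $[0,\infty]$-valued function
\[
\Phi_\lambda(c)=E(Z-c)^++E(\tau_\lambda\wedge c),
\]
and put $b(t)=\sup\{\lambda\,|\,c(\lambda)>t\}$, with $\sup\emptyset=-\infty$. The boundary $b$ is deterministic and nonincreasing. It corresponds to the utility function which serves as a multiplier in \cite{DR}, where a constraint qualification is assumed.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:main}, this problem has a solution and $G(\lambda)=\Phi_\lambda(c(\lambda))$. If $\xi$ is strictly increasing, the unique solution is
\[
\inf\{t\ge0\,|\,\xi(t)\ge b(t)\}\wedge T .
\]
\end{corollary}

\begin{proof}
Existence follows from Remark~\ref{rem:cont}. By Lemma~\ref{lem:rank}(a),
\[
G(\lambda)=\lim_k\inf_c\{E(Z-c)^++E(\tau_\lambda\wedge k\wedge c)\}.
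\]
The expression in braces lies between $\Phi_\lambda(c\wedge k)-E(Z-k)^+$ and $\Phi_\lambda(c)$, so $G(\lambda)=\min\Phi_\lambda$. For $\lambda<\lambda'$ and $c<c'$ we have
\[
\Phi_\lambda(c')+\Phi_{\lambda'}(c)\le\Phi_\lambda(c)+\Phi_{\lambda'}(c'),
\]
so $c(\cdot)$ is nonincreasing. The sets $S_\lambda=\{\tau_\lambda>c(\lambda)\}$ therefore increase, and $H_{\tau_\lambda}(S_\lambda)\le\Phi_\lambda(c(\lambda))$. As in the proof of (ii), they define a multiplier $\Lambda$.

For $\lambda<\Lambda$ we have $\tau_\lambda\le c(\lambda)$. For $\Lambda<q<\lambda$ we have $c(\lambda)\le c(q)<\tau_q$. Hence $\sigma=\sup_\lambda(\tau_\lambda\wedge c(\lambda))$ lies in $[\tau_\Lambda,\tau_{\Lambda+}]$, and it is the solution when $\xi$ is strictly increasing. Finally, $\sigma>t$ if and only if $t<T$ and $\xi(t)<b(t)$.
\end{proof}

\section{Conditional budgets along a filtration}\label{sec:cond}
Let $\cF_0\subset\dots\subset\cF_d\subset\cF_{d+1}=\cX$ be a filtration with $\cF_0$ trivial. Let $Z_0=\alpha,Z_1,\dots,Z_d$ be adapted with values in $[0,\infty]$. To the constraints $\tau\in[0,T]$ and $E\tau=\alpha$ we add
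\begin{equation}\label{eq:cond}
E(\tau|\cF_n)\le Z_n,\qquad0\le n\le d .
\end{equation}
With $Z_\infty=0$, and $\theta$ ranging over stopping times with values in $\{0,\dots,d,\infty\}$, put
\[
\rho(A)=\inf\{EZ_\theta\,|\,A\subset\{\theta<\infty\}\}.
\]
This is a budget function because $Z_{\theta\wedge\theta'}+Z_{\theta\vee\theta'}=Z_\theta+Z_{\theta'}$. Summing over the events $\{\theta=n\}$ shows that \eqref{eq:cond} implies $E(\tau;A)\le\rho(A)$. For the converse, take $\theta=n$ on $A\in\cF_n$ and $\theta=\infty$ elsewhere. The same argument, with stopping times taking finitely many values, shows that Theorem~\ref{th:main} also covers filtrations in continuous time.

In the present discrete case everything is explicit. For $u\ge0$ define
\[
R_{d+1}(u)=u,\qquad C_n(u)=E(R_{n+1}(u)|\cF_n),\qquad R_n(u)=Z_n\wedge C_n(u),
\]
and let
\[
L_n=\inf\{\lambda\in\mathbb{Q}\,|\,C_n(\tau_\lambda)>Z_n\},\qquad\Lambda_n=\min_{j\le n}L_j .
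\]
Put $D_0=X$ and $D_n=\{L_n<\Lambda_{n-1}\}$ for $1\le n\le d$. Running extrema of levels obtained from a family of stopping problems are familiar from \cite{BEK}.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:main}, $\Lambda=\Lambda_d$ is a multiplier. A solution exists if and only if $C_n(\tau_{\Lambda+})\ge Z_n$ on $D_n$ for every $0\le n\le d$.
\end{corollary}

\begin{proof}
By backward induction, $R_0(u)=\inf_\theta\{EZ_\theta+E(u;\theta=\infty)\}$, and the infimum is attained at the first $n$ with $C_n(u)>Z_n$. By Lemma~\ref{lem:rank}(a) and monotone convergence, $r(u)=R_0(u)$ for $u\le T$. Since $\{L_n<\lambda\}=\{C_n(\tau_\lambda)>Z_n\}$ a.s., the time $\theta_\lambda=\inf\{n\,|\,L_n<\lambda\}$ satisfies
\[
G(\lambda)=EZ_{\theta_\lambda}+E(\tau_\lambda;\Lambda\ge\lambda)\ge H_{\tau_\lambda}(\Lambda<\lambda).
\]
So $\Lambda$ is a multiplier and $\bar\rho(\Lambda<\lambda)=EZ_{\theta_\lambda}$. For $n\ge1$, $D_n$ is the union of the events $\{\theta_\lambda=n\}$ over rational $\lambda$. By (ii), the solutions are therefore the feasible $\tau\in[\tau_\Lambda,\tau_{\Lambda+}]$ with $E(\tau|\cF_n)=Z_n$ on $D_n$ for all $n$. Necessity follows, as $C_n(\tau)=E(\tau|\cF_n)$ for feasible $\tau$.

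For sufficiency put $U_n=R_n(\tau_{\Lambda+})$, $\ell_0=\alpha$ and $\ell_n=R_n(\tau_{\Lambda_{n-1}})$ for $1\le n\le d+1$. On an event of $\cF_n$, $C_n(u)$ depends only on the values of $u$ on that event. Approximating $\Lambda_n$ from below by countably valued $\cF_n$-measurable variables therefore gives
\[
E(\ell_{n+1}|\cF_n)=C_n(\tau_{\Lambda_n})\le Z_n .
\]
Likewise $\ell_n=Z_n$ on $D_n$, while $\ell_n=E(\ell_{n+1}|\cF_n)$ off $D_n$. By assumption $U_n=Z_n$ on $D_n$, so backward induction gives $\ell_n\le U_n$ for all $n$.

Start from $M_0=\alpha$. If $M_n\in[\ell_n,U_n]$ is $\cF_n$-measurable and integrable, then
\[
E(\ell_{n+1}|\cF_n)\le M_n\le E(U_{n+1}|\cF_n).
\]
Apply the intermediate value theorem under a regular conditional law of $(\ell_{n+1},U_{n+1})$ and take the smallest root. This gives an $\cF_n$-measurable $q_n\in[0,\infty]$ for which
\[
M_{n+1}=(\ell_{n+1}+q_n)\wedge U_{n+1}
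\]
has conditional mean $M_n$. Then $\tau=M_{d+1}\in[\tau_\Lambda,\tau_{\Lambda+}]$ satisfies $E(\tau|\cF_n)=M_n\le Z_n$, with equality on $D_n$. So it is a solution.
\end{proof}

\section{Nonconvex costs and mixed strategies}\label{sec:nonconvex}
Return to general $\mu$ and $\rho$, and assume that the constraints are feasible. Let $\varphi(t)=\varphi(x,t)$ be measurable in $x$ and continuous on $I=[0,T]\cap[0,\infty)$, with $\varphi(0)=0$ and $\varphi\ge-h$ for some integrable $h$. This includes $\varphi(t)=Y\int_0^t\xi(s)ds$ for any jointly measurable, locally integrable $\xi$ with $\nu\int_0^T\xi(s)^-ds<\infty$, monotone or not.

A \emph{mixed strategy} is a measurable function $\tau(x,y)\in I$ on $X\times[0,1]$ whose mean $\bar\tau=\int_0^1\tau\,dy$ satisfies the constraints of \eqref{eq:P}. Its cost is $\mu\int_0^1\varphi(\tau)dy$. We convexify, as is done for finitely many constraints in \cite{AP,LLZ}. Let $\psi$ be the largest convex minorant of $\varphi$ on $I$, and put
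\[
K=\{t\in I\,|\,\varphi(t)=\psi(t)\},\qquad T'=\sup K .
\]
Since $\psi$ is continuous, $\psi(0)=0$ and $\psi\ge-h$, Theorem~\ref{th:main} applies with $\nu=\mu$ to the right derivative of $\psi$, set equal to $\infty$ from $T$ on. Let $V$ and $r^*$ refer to this convex problem.

\begin{corollary}
The infimum of the cost over mixed strategies is $V$. If $V<\infty$, it is attained if and only if $r^*(T')=\alpha$.
\end{corollary}

\begin{proof}
By Jensen's inequality,
\[
\int_0^1\varphi(\tau)dy\ge\int_0^1\psi(\tau)dy\ge\psi(\bar\tau),
\]
so the cost is at least $V$. If it equals $V<\infty$, then $\bar\tau$ solves the convex problem and $\tau\in K$ almost everywhere. Hence $\bar\tau\le T'$ and $r^*(T')=\alpha$.

For the converse we use standard properties of convex minorants. The set $K$ is a random closed set containing the finite endpoints of $I$, and $\psi$ is affine on each component of $I\setminus K$. If $T'<T$, then $T=\infty$ and $\liminf_{t\to\infty}(\varphi(t)-\psi(t))/t=0$, since otherwise some $\psi(t)+\epsilon(t-t_0)^+$ would be a larger convex minorant.

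Let $\sigma$ be feasible and $\epsilon>0$. On $\{\sigma\le T'\}$, let $a\le\sigma\le b$ be the nearest points of $K$ on either side of $\sigma$. On $\{\sigma>T'\}$, let $a=T'$ and let $b$ be the first rational, in a fixed enumeration, with $b>\sigma$ and
\[
\frac{\sigma-a}{b-a}\left(\varphi(b)-\psi(b)\right)\le\epsilon w .
\]
Randomizing between $a$ and $b$ with mean $\sigma$ gives a mixed strategy of cost at most $\mu\psi(\sigma)+\epsilon\mu(w;\sigma>T')$. So the infimum is $V$. If $r^*(T')=\alpha$, then Lemma~\ref{lem:rank}(b) and Theorem~\ref{th:main}(iii) give a solution $\sigma\le T'$, for which this strategy costs exactly $V$.
\end{proof}

\end{document}
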